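\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\nR}{\nabla\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\im}{Im}

\title{The Price of Lyapunov Control for Momentum:\\ Stalling and Sharp Sublinear Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimizers LCR and LCM of Bensaid, Po\"ette and Turpault apply the explicit Euler scheme to a differential equation and backtrack until a Lyapunov function decreases enough. We ask how far along the flow they travel in $n$ iterations, for Momentum controlled by its mechanical energy. In dimension one, they stall at non-critical points from an open set of initial conditions. In higher dimension, for the usual backtracking factors, LCR almost never stalls. It is nevertheless slow. Near a generic underdamped minimum, the first $n$ steps of either algorithm add up to $O(\log n)$, so the error decays no faster than a power of $n$, even on strongly convex quadratics. No step size policy that keeps the energy monotone restores linear convergence. On quadratics we determine the best rate over all such policies: it is $\exp(-\beta\sqrt{n/\delta})$, with a sharp constant in the exponent, where $\beta$ is the friction and $\delta$ is the gap between the two \emph{largest} eigenvalues of the Hessian.
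\end{abstract}

\section{Introduction}

Let $\R\in\mathcal{C}^3(\Rb^N)$ be a function to minimize. The \textbf{Momentum}, or Heavy-Ball, method \cite{Polyak} imitates a particle moving in the potential $\R$ with friction $\beta>0$. With $y=(v,\theta)$, the equation of motion is $y'=F(y)$, where
\begin{equation*}
F(y)=(-w,v),\qquad w=w(y)\coloneqq\beta v+\nR(\theta).
\end{equation*}
The mechanical energy is a Lyapunov function:
\begin{equation*}
V(y)=\R(\theta)+\tfrac12|v|^2,\qquad \dot V(y)\coloneqq\nabla V(y)\cdot F(y)=-\beta|v|^2 .
\end{equation*}
Its derivative vanishes on $\Z=\{v=0\}$, which is much larger than the set of equilibria $\E=\{v=0,\ \nR(\theta)=0\}$. For the flow this is harmless, since bounded trajectories approach $\E$ by LaSalle's principle \cite{LaSalle}.

Bensaid, Po\"ette and Turpault \cite{BPT} study a way of turning such a pair $(F,V)$ into an optimizer that needs no tuning. It extends the Armijo rule \cite{Armijo} and the step size control of Gr\"une and Karafyllis \cite{GK}. One iterates
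\begin{equation}\label{scheme}
y_{n+1}=y_n+\eta_nF(y_n),\qquad V(y_{n+1})-V(y_n)\le\lambda\eta_n\dot V(y_n).
\end{equation}
We call a step $\eta_n>0$ \emph{admissible} if it satisfies this inequality. For $\lambda\in]0,1[$, two algorithms divide a trial step by $f_1>1$ until it is admissible:
\begin{itemize}
\item \textbf{LCR} (restart) begins every search at $\eta_{init}$;
\item \textbf{LCM} (memory) begins the first search at $\eta_{init}$ and the later ones at $f_2\eta_{n-1}$, where $f_2>1$.
\end{itemize}
We set the stopping tolerance to zero, so a run halts only if $v_n=0$. The convergence rates of \cite[Theorem 7]{BPT} are expressed through the quantity
\begin{equation*}
t_n\coloneqq\eta_0+\dots+\eta_{n-1},
\end{equation*}
which we call the \emph{clock}. That theorem does not cover Momentum, for which \cite[Example 2]{BPT} obtains only $v_n\to0$ under LCR.

Positive results for Momentum change either $V$ or the scheme. Vaquero, Mestres and Cort\'es \cite{VMC} use a strict Lyapunov function, built from a strong convexity constant. In \cite{BPT2}, the closest work to ours, both the position update and the dissipation use $v_{n+1}$ instead of $v_n$. Under restrictions on $\lambda$ and $\beta$, the steps are then bounded below and convergence to a non-degenerate minimum is linear. On the negative side, no step that is uniform in the state makes the Euler scheme monotone for the energy of a damped oscillator; see \cite[Example 4.1]{AE}, and \cite{AAJ} for Runge--Kutta methods. This says little about adaptive steps. Indeed $\Z$ has codimension $N$, so for $N\ge2$ a typical trajectory of the flow never meets it, and one might expect small steps to be rare. The obstructions of \cite{GTD} are of another kind, as they concern acceleration with constant parameters.

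\textbf{The aim of this paper is to find how fast the clock of \eqref{scheme} can run.} The expectation above turns out to be right about convergence and wrong about speed. The Euler error damps the fastest oscillation less than the others. The motion therefore becomes nearly one-dimensional, passes closer and closer to $\Z$, and needs more and more iterations at each turning point. (For steepest descent, a concentration on extreme modes was found by Akaike \cite{Akaike}; there the rate remains linear.)

Section \ref{sec:stall} shows that LaSalle's principle fails for LCR and LCM when $N=1$, and gives conditions under which it holds almost everywhere when $N\ge2$. Section \ref{sec:clock} proves that their clock is at most logarithmic near a generic underdamped minimum. Section \ref{sec:opt} determines the best rate among all admissible policies.

Throughout, $c$ and $C$ are positive constants that may change from line to line and may depend on the sequence considered, but not on the iteration indices. All proofs start from Taylor's formula:
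\begin{equation}\label{taylor}
V(y+\eta F(y))-V(y)=-\beta\eta|v|^2+\tfrac{\eta^2}{2}\bigl(|w|^2+v^T\bar Hv\bigr),
\quad \bar H\coloneqq2\int_0^1(1-s)\nabla^2\R(\theta+s\eta v)\,ds .
\end{equation}
Thus, with $b\coloneqq(1-\lambda)\beta$, the step $\eta$ is admissible at $y$ if and only if
\begin{equation}\label{adm}
\eta\bigl(|w|^2+v^T\bar Hv\bigr)\le2b|v|^2 .
\end{equation}

\section{The limit points: stalling depends on the dimension}\label{sec:stall}

We say that an infinite run \emph{stalls} if it converges to a point of $\Z\setminus\E$.

\begin{theorem}[Discrete LaSalle principle]\label{thm:lasalle}
Assume that $\R$ is radially unbounded.
\begin{enumerate}[label=(\roman*)]
\item If $N=1$, then LCR and LCM stall from a non-empty open set of initial points, whatever the hyperparameters.
\item Let $N\ge2$ and $f_1^{3N-1}>4$. Consider LCR, or LCM with $f_2$ an integer power of $f_1$. For every $\eta_{init}$ outside a countable set and almost every $y_0$, the run is infinite and all its accumulation points lie in $\E$.
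\end{enumerate}
\end{theorem}

The condition on $f_1$ holds for all $N\ge2$ as soon as $f_1\ge4/3$. We first check that the memory of LCM does not make its steps needlessly small.

\begin{lemma}\label{lem:back}
Consider an infinite run of LCR or LCM and a bounded positive sequence $(u_n)$. Assume that, for large $n$, every $\eta\le cu_n^2$ is admissible at $y_n$ and $u_{n+1}\le u_n+C\eta_n$. Then $\inf_n\eta_n/u_n^2>0$.
\end{lemma}

\begin{proof}
For LCR, $\eta_n\ge\min(\eta_{init},cu_n^2/f_1)$. For LCM, $\eta_{n+1}\ge\min(f_2\eta_n,cu_{n+1}^2/f_1)$. Since $(u_n)$ is bounded, $u_{n+1}\le u_n+C'\sqrt{\eta_n}$. If $\eta_n\ge\sigma u_n^2$ and $\sigma\le c/f_1$ is small enough, then
\begin{equation*}
\sigma u_{n+1}^2\le(1+C'\sqrt\sigma)^2\eta_n\le f_2\eta_n ,
\end{equation*}
so $\eta_{n+1}\ge\sigma u_{n+1}^2$. Decreasing $\sigma$ starts the induction.
\end{proof}

\begin{lemma}[Alternative]\label{lem:alt}
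Let $\R$ be radially unbounded. Every infinite run of LCR or LCM satisfies $\eta_n\ge c|v_n|^2$ and $v_n\to0$. Either all its accumulation points lie in $\E$, or it stalls and $(t_n)$ is bounded.
\end{lemma}

\begin{proof}
The run is bounded because $V$ decreases. By \eqref{adm}, Lemma \ref{lem:back} applies with $u_n=|v_n|$. Summing \eqref{scheme} then gives $\sum|v_n|^4<\infty$.

Suppose that $(0,\theta^*)$ is an accumulation point with $g=\nR(\theta^*)\ne0$. On a small ball $\B$ around it, $g\cdot w\ge c$. Hence, whenever $y_n\in\B$,
\begin{equation}\label{length}
|y_{n+1}-y_n|\le C\eta_n\le C'g\cdot(v_n-v_{n+1}).
\end{equation}
Take $m$ large with $y_m$ close to the center. The length of the path from $y_m$, up to and including a first exit from $\B$, is at most $C\sup_{k\ge m}|v_k|$. So there is no exit, and \eqref{length} shows that $(y_n)$ and $(t_n)$ converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lasalle} (i)]
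Choose $\theta^*$ with $\R'(\theta^*)>0$. On a small closed ball $\B$ around $(0,\theta^*)$, we have $w\ge c$ and $w^2+\bar Hv^2\ge c$ for all steps $\eta\le f_2\eta_{init}$. By \eqref{adm}, a search that begins below $f_2\eta_{init}$ at $y_n\in\B$ returns $\eta_n\le Cv_n^2$. For $\B$ small, this gives $\eta_n\le\eta_{init}$, so the next search also begins below $f_2\eta_{init}$. It also gives $0<v_{n+1}<v_n$ if $v_n>0$. By \eqref{length}, a run with $v_0>0$ and $y_0$ close to the center has length at most $Cv_0$ and stays in $\B$. Since $\B\cap\E=\emptyset$, it stalls.
\end{proof}

For $N\ge2$, we will see that stalling runs lie in a thin cusp. This is not enough by itself, because the iteration is discontinuous and not injective, and it could fold a set of positive measure into the cusp. We therefore count the folds.

\begin{proof}[Proof of Theorem \ref{thm:lasalle} (ii)]
All trial steps have the form $h_k=\eta_{init}f_1^{-k}$ with $k\in\mathbb{Z}$. Let $\Phi_k=\mathrm{Id}+h_kF$.

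\emph{Step 1: null sets pull back to null sets.} We discard exceptional step sizes, as is done for saddle avoidance in \cite{MB}. We have
\begin{equation}\label{jac}
\det D\Phi_k=\det\bigl((1-\beta h_k)I+h_k^2\nabla^2\R(\theta)\bigr).
\end{equation}
This vanishes only if $(\beta h_k-1)/h_k^2$ is an eigenvalue of $\nabla^2\R(\theta)$. Each ordered eigenvalue, as a function of $\theta$, has at most countably many level sets of positive measure. So for $\eta_{init}$ outside a countable set, every $\Phi_k$ is a local diffeomorphism off a null set, and preimages of null sets are null. There are countably many finite compositions of the $\Phi_k$. Hence almost every run avoids any given null set, and in particular $\Z$. By Lemma \ref{lem:alt}, it remains to find a null set that every stalling run visits.

\emph{Step 2: the cusp.} Consider a run that stalls at $(0,\theta^*)$, and put $\ell_n=\sum_{k\ge n}\eta_k$. Then
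\begin{equation*}
v_n=\sum_{k\ge n}\eta_kw(y_k)=\ell_n\bigl(\nR(\theta^*)+o(1)\bigr),
\qquad |\theta_k-\theta_n|\le C\ell_n^2\quad(k\ge n).
\end{equation*}
Let $P(\theta)$ be the orthogonal projection onto $\nR(\theta)^\perp$. For $P=P(\theta_n)$ and $k\ge n$,
\begin{equation*}
Pv_{k+1}=(1-\beta\eta_k)Pv_k+O(\eta_k\ell_n^2).
\end{equation*}
Since $v_k\to0$ and $\prod_{k\ge n}(1-\beta\eta_k)\ge1/2$ for large $n$, we get $|Pv_n|\le C\ell_n^3$. The run therefore ends up in a set
\begin{equation*}
\K=\bigl\{y\in\B:\ v\cdot\nR(\theta)>0,\ |P(\theta)v|\le L|v|^3\bigr\},
\end{equation*}
where $L$ is an integer and $\B$ is a closed rational ball on which $\nR$ and $w$ do not vanish. There are countably many such sets, so we fix one.

\emph{Step 3: the order of the steps.} Let $M=\lfloor f_1\rfloor+1$, and fix $\epsilon>0$ such that
\begin{equation}\label{eps}
2\epsilon f_1<1-\epsilon,\qquad(1+3\epsilon)f_1<(1-\epsilon)M .
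\end{equation}
Put $\xi(y)=|v|/|w|$ and $\xi_k=\sqrt{h_k/(2b)}$, and define the windows
\begin{equation*}
W_{k+1}=\bigl\{y\in\K:\ -(1+2\epsilon)h_k\le\xi(y)-\xi_k\le\epsilon h_k\bigr\}.
\end{equation*}
In $\K$, the angle between $v$ and $w$ tends to $0$ with $\xi$. Hence, uniformly for $y\in\K$ and $\eta=O(\xi(y)^2)$,
\begin{equation}\label{xi}
\xi(y+\eta F(y))=\xi(y)-\eta(1+o(1))\qquad\text{as }\xi(y)\to0 .
\end{equation}
Along a stalling run the trial steps are bounded, so \eqref{adm} reads $\eta(1+O(\xi^2))\le2b\xi^2$. In particular \eqref{xi} applies, and $\xi(y_n)$ eventually decreases. Since $\xi_k^3=o(h_k)$, late in the run and for large $k$:
\begin{itemize}
\item $h_k$ is admissible if $\xi\ge\xi_k+\epsilon h_k$;
\item $h_k$ and all larger trial steps are rejected if $\xi\le\xi_k-\epsilon h_k$.
\end{itemize}
As $\eta_n\to0$, there are arbitrarily large $n$ at which some $h_{k-1}$ is rejected and $h_k$ is accepted. Then $\xi(y_n)\le\xi_{k-1}+\epsilon h_{k-1}$. By \eqref{xi} and \eqref{eps}, $\xi(y_{n+1})\le\xi_{k-1}-\epsilon h_{k-1}$, so no step larger than $h_k$ is accepted again. The following searches begin above $h_k$. The run thus uses $h_k$ until the first point at which $h_k$ is rejected. That point lies in $W_{k+1}$, because $h_k$ was accepted at its predecessor. There $h_{k+1}$ is accepted, because $h_k=o(\xi_k-\xi_{k+1})$, and the argument repeats.

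Call \emph{$k$-transition} a finite orbit of $\Phi_k$ that goes from $W_k$ to $W_{k+1}$ inside $\K\cap\{\xi_{k+1}\le\xi\le\xi_{k-2}\}$. Let $\Sigma_k$ be the set of points from which start a $k$-transition, then a $(k+1)$-transition, and so on forever. We have shown that the run visits $\Sigma_k$ for every large $k$.

\emph{Step 4: $\Sigma_k$ is null for large $k$.} The map $\Phi_k$ is injective on $\B$, so all $k$-transitions with a given endpoint are parts of one backward orbit. By \eqref{xi}, the values of $\xi$ along it are at least $(1-\epsilon)h_k$ apart. The window $W_k$ has width $(1+3\epsilon)f_1h_k$ in $\xi$. By \eqref{eps}, at most $M$ transitions share an endpoint.

A $k$-transition with $m$ steps has $mh_k=O(\xi_k)$, so by \eqref{jac} the Jacobian of $\Phi_k^m$ along it tends to $1$, uniformly, as $k\to\infty$. By change of variables, the starting points of the $k$-transitions that end in a Borel set $A$ have measure at most $(M+o(1))\operatorname{Leb}(A)$.

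Finally we estimate the size of $W_l$. For fixed $\theta$, the vector $P(\theta)v$ lies in an $(N-1)$-dimensional ball of radius $Ch_l^{3/2}$. Once it is fixed too, $\xi$ has derivative at least $c$ with respect to the remaining component of $v$, which therefore lies in an interval of length $Ch_l$. Hence $\operatorname{Leb}(W_l)\le Ch_l^{(3N-1)/2}$ and, as $l\to\infty$,
\begin{equation*}
\operatorname{Leb}(\Sigma_k)\le C\,(M+o(1))^{l}\,f_1^{-l(3N-1)/2}.
\end{equation*}
This tends to $0$ because $M<f_1^{(3N-1)/2}$. For $f_1<2$ this is our hypothesis, and for $f_1\ge2$ it follows from $M\le f_1+1<f_1^2$.
\end{proof}

\section{The logarithmic clock of LCR and LCM}\label{sec:clock}

From now on $N\ge2$, $y^*=(0,\theta^*)\in\E$, and $a_1\ge\dots\ge a_N$ are the eigenvalues of $\nabla^2\R(\theta^*)$. We assume that $\theta^*$ is an \textbf{underdamped minimum}, that is, $a_N>\beta^2/4$. This means that the friction is below the critical value $2\sqrt{a_N}$. We treat a general setting and a quadratic one together.
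\begin{itemize}
\item[(G)] The eigenvalues are simple and $a_N>b^2$. We put $\delta=\min_j(a_j-a_{j+1})$.
\item[(Q)] $\R$ is quadratic, $a_1>\max(a_2,b^2)$, and $v_0$ or $\theta_0-\theta^*$ has a non-zero component along the first eigenvector. We put $\delta=a_1-a_2$.
\end{itemize}
The conditions involving $b$ are automatic when $\lambda\ge1/2$.

\begin{theorem}[Logarithmic clock]\label{thm:clock}
Under (G) or (Q), every infinite run of LCR or LCM that converges to $y^*$ satisfies, for large $n$,
\begin{equation*}
e^{-Ct_n}\le|y_n-y^*|\le e^{-ct_n}\qquad\text{and}\qquad t_n\le C\log n .
\end{equation*}
In particular $|y_n-y^*|\ge n^{-C}$.

This order is attained. In case (Q), if two of $a_2,\dots,a_N$ coincide, then for almost every $y_0$ the run converges to $y^*$ and $n^{-C}\le|y_n-y^*|\le n^{-c}$ for large $n$.
\end{theorem}

\subsection{Alignment and the cost of a turning point}

The lemmas of this subsection hold for any policy and any $\lambda\in[0,1[$. An \emph{admissible sequence} is an infinite sequence that satisfies \eqref{scheme}, with $\eta_n>0$ and $v_n\ne0$ for all $n$. We fix one that converges to $y^*$, and all indices are taken large. We may assume that $y^*=0$, $\R(0)=0$ and $\nabla^2\R(0)$ is diagonal. Define
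\begin{equation*}
\omega_j=\sqrt{a_j-\beta^2/4},\qquad\mu_j=-\frac\beta2+\mathrm{i}\omega_j,\qquad z_j=\frac{\mu_jv_j-a_j\theta_j}{\omega_j}.
\end{equation*}
The map $y\mapsto z\in\mathbb{C}^N$ is a real linear isomorphism with $v=\im z$. We write $z_n$ for the image of $y_n$ and $z_{j,n}$ for its components. Since $\mu_j^2+\beta\mu_j+a_j=0$,
\begin{equation}\label{modes}
z_{j,n+1}=(1+\eta_n\mu_j)z_{j,n}+O(\eta_n|z_n|^2),
\end{equation}
with no remainder if $\R$ is quadratic. The squared moduli of the multipliers are
\begin{equation*}
q_j(\eta)\coloneqq|1+\eta\mu_j|^2=1-\beta\eta+a_j\eta^2\ge1-\frac{\beta^2}{4a_N}>0 .
\end{equation*}

Let $u_n=|v_n|/|z_n|\in]0,1]$. When both ends of a step are close to $0$, the quantities $|w|^2+v^T\bar Hv$, $V(y)$ and $|z|^2$ are comparable. So \eqref{adm} and \eqref{modes} give
\begin{equation}\label{local}
\eta_n\le Cu_n^2,\qquad\text{every }\eta\le cu_n^2\text{ is admissible at }y_n,\qquad|u_{n+1}-u_n|\le C\eta_n .
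\end{equation}
In particular the steps are bounded, $|z_{n+1}|$ is comparable to $|z_n|$, and
\begin{equation}\label{lower}
\log\frac{|z_{n+1}|}{|z_n|}\ge-\frac\beta2\eta_n-C\eta_n^2-C\eta_n|z_n|\ge-C'\eta_n .
\end{equation}
The separation of the modes is measured by
\begin{equation*}
\gamma(\eta)=\frac12\log\Bigl(1+\frac{\delta\eta^2}{q_1(\eta)}\Bigr)=\frac\delta2\eta^2+O(\eta^3),
\qquad\Gamma_n=\sum_{k<n}\gamma(\eta_k).
\end{equation*}
We have $\gamma(\eta_n)\ge c\eta_n^2$, and $\sqrt{q_j/q_i}\le e^{-\gamma}$ whenever $a_i-a_j\ge\delta$.

The next lemma says that one mode takes over. It is a quantitative statement of the type of Levinson's theorem for difference equations \cite{BL}.

\begin{lemma}[Alignment]\label{lem:align}
Assume (G) or (Q), and that $E_m\coloneqq\sum_{k\ge m}\eta_k|z_k|$ is finite. There is an index $p$ with $a_p>b^2$ such that, for $m$ large and all $n\ge m$,
\begin{equation*}
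\rho_n\coloneqq\frac{|(z_{j,n})_{j\ne p}|}{|z_n|}\le C\bigl(e^{-(\Gamma_n-\Gamma_m)}+E_m\bigr).
\end{equation*}
In case (Q), $p=1$ and $\rho_n\le Ce^{-\Gamma_n}$.
\end{lemma}

\begin{proof}
In case (Q), step $n$ multiplies each ratio $|z_j/z_1|$, $j\ge2$, by at most $e^{-\gamma(\eta_n)}$.

In case (G), fix $i\in\{1,\dots,N\}$ and put $U_n=|(z_{j,n})_{j\le i}|$, $D_n=|(z_{j,n})_{j>i}|$ and $x_n=D_n/(U_n+D_n)$. The linear part of \eqref{modes} does not increase $x_n$, so $x_{n+1}\le x_n+C\eta_n|z_n|$. Thus $x_n+CE_n$ decreases to a limit $x_\infty\in[0,1]$. If $x_\infty=1$, then $1-x_n\le CE_n$, so
\begin{equation*}
U_n\le CE_n|z_n| .
\end{equation*}
If $x_\infty<1$, the ratio $D_n/U_n$ is eventually bounded, and \eqref{modes} gives
\begin{equation*}
\frac{D_{n+1}}{U_{n+1}}\le e^{-\gamma(\eta_n)}\frac{D_n}{U_n}+C\eta_n|z_n|,
\quad\text{hence}\quad D_n\le C\bigl(e^{-(\Gamma_n-\Gamma_m)}+E_m\bigr)|z_n| .
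\end{equation*}
The second case occurs for $i=N$. Let $p$ be the smallest $i$ for which it occurs. Add the second bound for $i=p$ and, if $p>1$, the first bound for $i=p-1$.
\end{proof}

\begin{lemma}[Cost of turning]\label{lem:cost}
Let $p$ be as above. There are $r_0,C>0$ such that, for $m$ large, if $\rho_k\le r$ for all $m\le k\le n$ and some $r\in]0,r_0]$, then
\begin{equation*}
t_n-t_m\le C\bigl(1+r(n-m)\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{modes}, $z_{p,k+1}/z_{p,k}=1+\eta_k(\mu_p+o(1))$, whose argument lies in $[c\eta_k,\pi[$. Hence there is a constant $T$ such that each range of indices in $[m,n]$ over which the clock advances by $T$ contains a \emph{turning index}, meaning an index $k$ with $v_{p,k}v_{p,k+1}\le0$.

We claim that $u_k\le Cr$ at a turning index. Fix $\epsilon\in]0,1[$ with $a_p(1-\epsilon^2)^2>b^2$. Let $v'$ consist of the components of $v_k$ other than the $p$-th. If $|v'|\le\epsilon|v_k|$, then $v_k^T\bar Hv_k\ge(a_p(1-\epsilon^2)-o(1))|v_k|^2$. The inequality of arithmetic and geometric means, applied in \eqref{adm}, yields
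\begin{equation*}
|v_{k+1}-v_k|=\eta_k|w(y_k)|\le\frac{b|v_k|^2}{\sqrt{v_k^T\bar Hv_k}}<\sqrt{1-\epsilon^2}\,|v_k|\le|v_{p,k}| .
\end{equation*}
Then $k$ is not a turning index. So at a turning index $\epsilon|v_k|<|v'|\le r|z_k|$, which proves the claim.

By \eqref{local}, $u_{l+1}\le u_l+Cu_l^2$. The bound $u_l=O(r)$ therefore persists during at least $c/r$ steps after a turning index. Each of them has size $O(r^2)$, so together they advance the clock by $O(r)$, which is less than $1$ if $r_0$ is small. Consequently, each range over which the clock advances by $T+2$ contains at least $c/r$ steps. Since the steps are bounded, $[m,n]$ contains at least $c(t_n-t_m)-1$ consecutive ranges of this kind.
\end{proof}

\subsection{The case of backtracking}

\begin{proof}[Proof of Theorem \ref{thm:clock}]
The lower bound $|z_n|\ge ce^{-Ct_n}$ follows from \eqref{lower}, and it forces $t_n\to\infty$. For the upper bound we use the classical cross term between position and velocity (compare \cite{HJ}). Writing $w_n=w(y_n)$ and using $\eta_n\le Cu_n^2$,
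\begin{equation*}
\theta_{n+1}\cdot v_{n+1}-\theta_n\cdot v_n
=\eta_n\bigl(|v_n|^2-\theta_n\cdot w_n\bigr)-\eta_n^2\,v_n\cdot w_n
\le\eta_n(-c+Cu_n^2)|z_n|^2 .
\end{equation*}
Moreover $0\le V(y_n)-V(y_{n+1})\le\beta\eta_n|v_n|^2$ by \eqref{taylor}. So the bounded sequence $\psi_n=\theta_n\cdot v_n/V(y_n)$ satisfies $\psi_{n+1}-\psi_n\le-c\eta_n+C\eta_nu_n^2$. Summing,
\begin{equation}\label{observ}
\sum_{k=m}^{n-1}\eta_ku_k^2\ge c(t_n-t_m)-C .
\end{equation}
Since $\lambda>0$, we have $V(y_{n+1})\le(1-c\eta_nu_n^2)V(y_n)$. Hence $|z_n|\le Ce^{-ct_n}$, and then $E_m\le Ce^{-ct_m}$.

By \eqref{local} and Lemma \ref{lem:back}, backtracking gives $\eta_n\ge cu_n^2$. With \eqref{observ}, this yields
\begin{equation*}
\Gamma_n-\Gamma_m\ge c(t_n-t_m)-C .
\end{equation*}
Let $m(n)$ be the first index at which the clock is at least $t_n/2$. Lemma \ref{lem:align} with $m=m(n)$ gives $\rho_n\le Ce^{-ct_n}$ for all large $n$. Lemma \ref{lem:cost} on $[m(n),n]$ then gives
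\begin{equation*}
t_n\le C\bigl(1+ne^{-ct_n}\bigr).
\end{equation*}
As $t_n\to\infty$, we conclude that $e^{ct_n}\le n$ for large $n$.

For the last assertion, let $a_i=a_j$ with $i\ne j$. For almost every $y_0$, the numbers $z_{i,0}$ and $z_{j,0}$ are linearly independent over $\Rb$. The real linear map $\Pi\mapsto(\im\Pi z_{i,0},\im\Pi z_{j,0})$ is then invertible. Both modes are multiplied by $\Pi_n=\prod_{k<n}(1+\eta_k\mu_i)$, so
\begin{equation}\label{double}
|v_n|\ge c|\Pi_n|\ge ce^{-Ct_n}.
\end{equation}
The run is therefore infinite, and Lemma \ref{lem:alt} gives $\eta_n\ge ce^{-2Ct_n}$. Thus $e^{2Ct_{n+1}}-e^{2Ct_n}\ge c$, and $t_n\ge c\log n$. By Lemma \ref{lem:alt} again, the run converges to $y^*$, and the first part applies.
\end{proof}

\begin{remark}[The exponent can be arbitrarily small]
In case (Q), consider a run of LCR that converges to $y^*$, with $\eta_{init}\ge2\beta/a_N$, and put $\alpha=f_1/(1-\lambda)-1$. Each $\eta_n$ is at least $1/f_1$ times the largest admissible step. So \eqref{taylor} and \eqref{adm} give $V(y_n)-V(y_{n+1})\le C_0\alpha\gamma(\eta_n)V(y_{n+1})$, where $C_0$ depends only on $\R$ and $\beta$. Lemma \ref{lem:cost}, applied on a range ending at $n$ whose duration is large but bounded, gives $n\ge ce^{\Gamma_n}$. Hence $V(y_n)\ge cn^{-C_0\alpha}$. The exponent tends to $0$ as $\lambda\to0$ and $f_1\to1$.
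\end{remark}

\begin{remark}[The spectral assumptions]
Let $\R$ be quadratic. If $a_1=a_2$, then \eqref{double} and $|z_n|\le|\Pi_n||z_0|$ give $u_n\ge c$ for almost every $y_0$. The steps are then bounded below and convergence is linear. If $0<a_N\le\beta^2/4$, the same happens for runs that start on a real eigenline of $F$, where $|v|/|y|$ is constant. So neither the gap nor the underdamping can simply be dropped.
\end{remark}

\section{The best rate of an admissible policy}\label{sec:opt}

Backtracking is slow because its large steps align the modes quickly. Smaller steps delay the alignment, but more of them are needed. The next theorem gives the exact outcome of this trade-off. It allows $\lambda=0$, where the only requirement is that the energy does not increase.

\begin{theorem}[Optimal rate]\label{thm:opt}
Let $\lambda\in[0,1[$ and let $\theta^*$ be an underdamped minimum.
\begin{enumerate}[label=(\roman*)]
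\item Under (G) or (Q), every admissible sequence satisfies
\begin{equation*}
\limsup_{n\to\infty}\frac{\log|y_n-y^*|}{\sqrt n}\ge-\frac{\beta}{\sqrt\delta}.
\end{equation*}
In particular, none converges linearly to $y^*$.
\item If $\R$ is quadratic and $a_1>\max(a_2,b^2)$, then for almost every $y_0$,
\begin{equation*}
\inf\ \limsup_{n\to\infty}\frac{\log|y_n-y^*|}{\sqrt n}=-\frac{\beta}{\sqrt{a_1-a_2}},
\end{equation*}
where the infimum is over the admissible sequences that start at $y_0$.
\end{enumerate}
\end{theorem}

The constant comes from Hardy's inequality \cite[Theorem 326]{HLP}: for non-negative numbers $x_1,\dots,x_n$,
\begin{equation}\label{hardy}
\sum_{l=1}^n\Bigl(\frac{x_1+\dots+x_l}{l}\Bigr)^2\le4\sum_{l=1}^nx_l^2 .
\end{equation}
We prove (i) here. The policy that gives (ii) is constructed in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{thm:opt} (i)]
Suppose that the bound fails. Then there is $A>0$ with $\delta A^2>4$ such that
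\begin{equation}\label{toofast}
|z_n|\le\exp(-\beta A\sqrt n/2)\quad\text{for large }n .
\end{equation}
The sequence converges to $y^*$, and $E_m\le e^{-c\sqrt m}$ for large $m$. Put $\tilde\eta_k=\sqrt{2\gamma(\eta_k)/\delta}$, so that $|\eta_k-\tilde\eta_k|\le C\eta_k^2\le C'\gamma(\eta_k)$.

Let $n$ be large and $m=\lceil(\log n)^3\rceil$. By \eqref{lower}, $|z_m|\ge e^{-Cm}$. Summing the first inequality of \eqref{lower} and using \eqref{toofast}, we get
\begin{equation}\label{partial}
\sum_{k=m}^{l-1}\tilde\eta_k\ge A\sqrt l-Cm-C(\Gamma_n-\Gamma_m),\qquad m<l\le n .
\end{equation}
Fix $\kappa$ with $1/2<\kappa<\min(1,\delta A^2/8)$. We claim that $\Gamma_n-\Gamma_m\ge\kappa\log n$ for all large $n$. If this fails for some $n$, the right side of \eqref{partial} is at least $(A-o(1))\sqrt l$, uniformly for $m^3\le l\le n$. Then \eqref{hardy} gives
\begin{equation*}
\Gamma_n-\Gamma_m=\frac\delta2\sum_{k=m}^{n-1}\tilde\eta_k^2
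\ge\frac\delta8\sum_{l=m^3}^{n}\frac{(A-o(1))^2}{l}
=\Bigl(\frac{\delta A^2}{8}-o(1)\Bigr)\log n ,
\end{equation*}
which is a contradiction when $n$ is large.

Since $E_m$ is smaller than any power of $1/n$, Lemma \ref{lem:align} now gives $\rho_n\le Cn^{-\kappa}$. Lemma \ref{lem:cost} gives $t_{2n}-t_n\le Cn^{1-\kappa}$. Summing over dyadic ranges, $t_n=O(n^{1-\kappa})=o(\sqrt n)$. By \eqref{lower}, $\log|z_n|\ge-o(\sqrt n)$, which contradicts \eqref{toofast}.
\end{proof}

In the two examples below, $\beta=1$ as in \cite[Example 2]{BPT}, $\lambda=1/2$ and $f_1=2$.

\begin{example}[Strongly convex functions]
Let $N\ge2$ and $\nabla^2\R\succ\frac14I$ everywhere. The determinant \eqref{jac} never vanishes, so no value of $\eta_{init}$ is exceptional, and LCR converges to the minimizer from almost every initial point. If the Hessian there has simple eigenvalues, no infinite run converges faster than all powers of $1/n$.
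\end{example}

\begin{example}[Three speeds on one quadratic]
Let $\R(\theta)=\frac12(2\theta_1^2+\theta_2^2+\theta_3^2)$. Without Lyapunov control, the constant step $\eta=1/4$ gives an error $O((7/8)^{n/2})$. From almost every initial point, the best rate of an admissible policy is $e^{-\sqrt n}$ in the sense of Theorem \ref{thm:opt}, while the errors of LCR and LCM lie between two negative powers of $n$.
\end{example}

\section{Conclusion}

For the explicit Euler form of Momentum, a monotone energy is incompatible with linear convergence to a generic underdamped minimum. Backtracking gives at best a power of $n$, and the best policy on quadratics gives a stretched exponential governed by the top spectral gap. A change of scheme, as in \cite{BPT2}, or of Lyapunov function, as in \cite{VMC}, therefore cannot be replaced by a better line search.

Two questions are not settled here.
\begin{itemize}
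\item Does Theorem \ref{thm:lasalle} (ii) hold for all $f_1,f_2>1$? Our count of the folds needs the steps to lie in one geometric progression whose ratio is not too close to $1$.
\item Is $t_n\ge c\log n$ for almost every run when all eigenvalues are simple? We proved this matching bound only for quadratics with a repeated lower eigenvalue.
\end{itemize}

\appendix
\section{Construction of a nearly optimal policy}\label{app}

We prove Theorem \ref{thm:opt} (ii). Fix constants such that
\begin{equation*}
0<K_-<K_+<\frac2\delta,\qquad\frac\delta3K_-^2<B<\frac\delta3K_+^2,\qquad\kappa\coloneqq\frac{\delta K_+}{2}<1 .
\end{equation*}
For almost every $y_0$, we build an admissible sequence with
\begin{equation}\label{goal}
\limsup_{n\to\infty}\frac{\log|z_n|}{\sqrt n}\le-\frac\beta2\sqrt{2K_-}.
\end{equation}
Letting $K_-\to2/\delta$ along a sequence and using (i) then finishes the proof.

The steps will be capped by about $K_\pm/t_n$. The danger is that the first two modes turn almost simultaneously. We switch between the two caps to keep the phase of the second mode on a prescribed curve along which this is rare.

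\medskip\noindent\emph{Step 1: the target phase.} Assume $z_{1,0}z_{2,0}\ne0$. For $j=1,2$, let $\phi_{j,0}$ be an argument of $z_{j,0}$. For a large integer $T$, put
\begin{equation*}
\phi^*(\tau)=\phi_{2,0}+\omega_2\Bigl(\tau-T+\frac BT-\frac B\tau\Bigr).
\end{equation*}
Let $s_0<s_1<\cdots$ be the solutions $s>T-\pi/\omega_1$ of $\phi_{1,0}+\omega_1(s-T)\in\pi\mathbb{Z}$, and let $d_i=|\sin\phi^*(s_i)|$. We require
\begin{equation}\label{dioph}
d_i\ge s_i^{-3/2}\ \text{ for all }i,\qquad\sum_i\frac{s_i^{\kappa-2}}{d_i}<\infty .
\end{equation}
As a function of $\phi_{2,0}\in[0,2\pi]$, each $d_i$ is a translate of $|\sin|$. So the first condition fails on a set of measure $O(T^{-1/2})$. For the second, take $\nu\in]1/(2-\kappa),1[$. The $\nu$-th power of the series is at most $\sum_is_i^{(\kappa-2)\nu}d_i^{-\nu}$, which is integrable, so the series is finite almost everywhere. By Fatou's lemma and Fubini's theorem, for almost every $y_0$ there are arbitrarily large $T$ satisfying \eqref{dioph}. We take such a $T$, as large as needed below. The constants $c,C$ do not depend on it.

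\medskip\noindent\emph{Step 2: the policy.} Follow the phases by $\phi_{j,n+1}=\phi_{j,n}+\arg(1+\eta_n\mu_j)$, and put
\begin{equation*}
\tau_n=T+\frac{\phi_{1,n}-\phi_{1,0}}{\omega_1},\qquad\chi_n=\frac{\phi_{2,n}-\phi^*(\tau_n)}{\omega_2}.
\end{equation*}
Thus $\chi_0=0$. Since $\R$ is quadratic, there is $\sigma>0$ such that every step $\eta\le\sigma|v|^2/|z|^2$ is admissible, at every point. Define
\begin{equation*}
\eta_n=\min\Bigl(\frac{K_n}{\tau_n},\ \sigma u_n^2\Bigr),\qquad
K_n=\begin{cases}K_+&\text{if }\chi_n<0,\\K_-&\text{if }\chi_n\ge0.\end{cases}
\end{equation*}
Call the step \emph{slow} if $\eta_n<K_n/\tau_n$. The construction continues as long as $u_n>0$. The estimates below hold at every index that is reached, and \eqref{ulow} will show that it never stops.

\medskip\noindent\emph{Step 3: the target is tracked.} Expanding $\log(1+\eta\mu_j)$ gives
\begin{equation*}
\frac{\arg(1+\eta\mu_j)}{\omega_j}=\eta+\frac\beta2\eta^2+\Bigl(\frac{\beta^2}{4}-\frac{\omega_j^2}{3}\Bigr)\eta^3+O(\eta^4).
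\end{equation*}
Hence $\Delta_n\coloneqq\tau_{n+1}-\tau_n=\eta_n(1+O(1/\tau_n))$. Since $\omega_1^2-\omega_2^2=\delta$,
\begin{equation}\label{track}
\chi_{n+1}-\chi_n=\frac{\Delta_n}{\tau_n^2}\Bigl[\frac\delta3(\eta_n\tau_n)^2-B+O(1/\tau_n)\Bigr].
\end{equation}
The bracket is bounded. It is at most $-c$ if $\chi_n\ge0$. It is at least $c$ if $\chi_n<0$ and the step is not slow.

The ratio $|z_{1,n}|/|z_n|$ does not decrease, so $u_n\ge c|\sin\phi_{1,n}|$. For a slow step, the interval $[\tau_n,\tau_{n+1}]$ therefore lies within $CT^{-1/2}$ of some $s_i$.

Consider a maximal stretch of indices, beginning at $m$, on which $K_n$ is constant. Either $m=0$ or $\chi$ has just crossed $0$, so $|\chi_m|\le C\tau_m^{-3}$. Suppose that the stretch contains the first index $l$ with $\tau_l\ge\tau_m+1$. By \eqref{track}, between $m$ and $l$ the value of $\chi$ has moved towards the other side of $0$ by at least $(c-CT^{-1/2})\tau_m^{-2}$. For large $T$ this exceeds $|\chi_m|$, a contradiction. So $\tau$ varies by less than $1$ on each stretch, and \eqref{track} gives
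\begin{equation}\label{chi}
|\chi_n|\le C\tau_n^{-2}.
\end{equation}

\medskip\noindent\emph{Step 4: slow steps are few.} At step $n$, the quantity $\log|z_2/z_1|$ decreases by
\begin{equation*}
\frac12\log\frac{q_1(\eta_n)}{q_2(\eta_n)}=\frac\delta2\eta_n^2(1+O(\eta_n))\le\kappa\frac{\Delta_n}{\tau_n}\bigl(1+O(1/\tau_n)\bigr).
\end{equation*}
Summing gives $|z_{2,n}|\ge c\tau_n^{-\kappa}|z_n|$. Attach step $n$ to a point $s_i$ nearest to $\tau_n$, and put $x=|\tau_n-s_i|\le\pi/(2\omega_1)$. Then $|\sin\phi_{1,n}|\ge cx$. By \eqref{chi} and \eqref{dioph},
\begin{equation*}
|\sin\phi_{2,n}|\ge d_i-Cx-Cs_i^{-2}\ge d_i/2-Cx .
\end{equation*}
Combining the velocities of the two modes,
\begin{equation}\label{ulow}
u_n\ge c(x+r_i)>0,\qquad r_i\coloneqq s_i^{-\kappa}d_i .
\end{equation}
A slow step attached to $s_i$ thus has $\Delta_n\ge c(x+r_i)^2$. Since $x+r_i$ is bounded, at most $C/(2^lr_i)$ of these steps have $x+r_i\in[2^lr_i,2^{l+1}r_i[$. Summing over $l\ge0$, at most $C/r_i$ slow steps are attached to $s_i$. In particular $\tau_n\to\infty$. By \eqref{dioph} and Kronecker's lemma, the number of slow steps before $n$ is at most
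\begin{equation*}
C\sum_{s_i\le\tau_n+C}\frac{s_i^{\kappa}}{d_i}=o(\tau_n^2).
\end{equation*}
Every other step $k$ increases $\tau^2$ by at least $2K_-(1-O(1/\tau_k))$. Therefore $\tau_n^2\ge(2K_--o(1))n$. Finally,
\begin{equation*}
\log\frac{|z_n|}{|z_0|}\le\frac12\sum_{k<n}\log q_1(\eta_k)=-\Bigl(\frac\beta2+o(1)\Bigr)\tau_n ,
\end{equation*}
and \eqref{goal} follows. \qed

\end{document}
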